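# The Possible Landscapes of Information-Theoretic Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which functions of the projection can occur as the mutual information between a class label and a linearly projected signal. When the number of measurements is fixed, every continuous function of the row space with values strictly between zero and the label entropy occurs exactly, for a countable Gaussian mixture model. When different numbers of measurements are compared, data processing imposes monotonicity. For feature selection this is known to be the only restriction. For linear projections it is not: we prove a data processing inequality between two families of subspaces that have no containments between them. As a result, some continuous monotone functions are missed by every signal model by nearly half the label entropy, which is the largest possible gap. Both results also hold for the Bayes error.

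## 1. Introduction

High-dimensional data are often projected to a few dimensions before classification, and a natural design criterion is the mutual information (MI) between the projected signal and the label. Chen et al. (2012) showed that this criterion can be optimized directly, using the gradient formula of Palomar & Verdú (2006), with each class modeled by a Gaussian mixture model (GMM). They left the shape of the objective open, remarking on local optima and on the absence of a concavity result.

In this paper we ask what shapes the objective can have. For the selection of coordinates there is a classical answer. Every ordering of feature subsets by Bayes error that respects inclusion can occur (Cover & Van Campenhout, 1977), and every monotone assignment of normalized MI is realized by a secret sharing scheme (Farràs et al., 2014). Linear projections are more tightly coupled. There is a continuum of them, and the distributions of the one-dimensional projections already determine all the others.

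Our main contribution is a dichotomy. For one projection dimension, the objective is essentially an arbitrary continuous function. For any two distinct proper dimensions, the analogue of the Cover–Van Campenhout theorem is false, by the largest possible margin. The obstruction cannot be seen on any finite set of projections.

## 2. Main Result

Let the label $C$ take $M\ge2$ values with a positive prior $w$, and write $H=H(C)$. The signal $X\in\mathbb R^p$ is measured as

$$Y=\Phi X+\epsilon,\qquad \Phi\Phi^\top=\mathrm{Id}_d,\qquad \epsilon\sim\mathcal N(0,\sigma^2\mathrm{Id}_d),$$

where $\sigma\ge0$ is fixed. Let $\widetilde X$ be $X$ plus independent $\mathcal N(0,\sigma^2\mathrm{Id}_p)$ noise. The MI depends only on the row space $V$ of $\Phi$:

$$I(C;Y)=I(C;P_V\widetilde X)=:I(V),$$

where $P_V$ is the orthogonal projection. We call $V\mapsto I(V)$ the *landscape* of the signal model. Let $G_d$ be the set of $d$-dimensional subspaces, with invariant probability measure $dV$.

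**Theorem 1.** *Fix $w$, $\sigma$ and $1\le d<p$, and let $F:G_d\to[0,H]$ be continuous.*

*(a) $F$ is a uniform limit of landscapes of models in which each class is a finite GMM.*

*(b) If $0<F<H$, then $F$ is exactly the landscape of a model in which each class is a countable GMM.*

For $\sigma>0$ every landscape is continuous and less than $H$, so (b) characterizes the positive landscapes. Positivity cannot be dropped when $d\ge2$. If $I$ vanishes outside a small ball of $G_d$, then it vanishes on every line, and hence everywhere by the Cramér–Wold theorem.

Across dimensions, landscapes are *monotone*: $U\subset V$ implies $I(U)\le I(V)$. The next theorem gives a further restriction.

**Theorem 2.** *Fix $M$, $1\le d<d'<p$ and $\delta>0$. There are probability measures $\alpha$ on $G_d$ and $\beta$ on $G_{d'}$ such that no member of $\operatorname{supp}\alpha$ is contained in a member of $\operatorname{supp}\beta$, and yet*

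$$\int I(U)\,d\alpha(U)\le\int I(V)\,d\beta(V)+\delta \tag{1}$$

*for every joint distribution of $(C,X)$ with at most $M$ classes and every $\sigma\ge0$.*

**Corollary 3.** *Fix $w$, $\sigma$, $1\le d<d'<p$ and $\delta>0$. There is a continuous monotone $F:G_d\cup G_{d'}\to[0,H]$ such that every landscape satisfies $\sup|I-F|\ge H/2-\delta$. The constant $H/2$ cannot be increased.*

*Proof.* The operator norm $D(U,V)=\|(\mathrm{Id}-P_V)P_U\|$ is continuous, is nonincreasing in $V$, and vanishes only when $U\subset V$. Its minimum $c$ over $\operatorname{supp}\alpha\times\operatorname{supp}\beta$ is therefore positive. Put

$$F(V)=H\max\Big\{0,\ 1-c^{-1}\min_{U\in\operatorname{supp}\alpha}D(U,V)\Big\}.$$

Then $F=H$ on $\operatorname{supp}\alpha$ and $F=0$ on $\operatorname{supp}\beta$, so (1) gives the bound. For sharpness, the constant function $H/2$ is a uniform limit of landscapes, as shown after Lemma 8. □

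**Proposition 4.** *On any finite family of nonzero subspaces, every monotone function with values in $[0,H]$ is a limit of landscapes.*

The proofs use the following notation. A *model* is a vector $Q=(Q_1,\dots,Q_M)$ of finite positive measures. Unmarked norms of measures are total variation ($L^1$) norms, summed over classes. Put

$$\mathsf H(Q)=\int\eta(dQ/d\lambda)\,d\lambda,\qquad \eta(v)=\sum_m v_m\log(|v|_1/v_m),$$

with $\lambda$ any dominating measure, and let $\mathsf H_V(Q)=\mathsf H(P_VQ)$. If $Q$ is the law of $(C,\widetilde X)$, then $\mathsf H_V(Q)=H-I(V)$.

The functional $\mathsf H$ is homogeneous, and additive on mutually singular models. Since $\eta$ is homogeneous and uniformly continuous on $\{|v|_1\le1\}$, for each $\kappa>0$ there is $L=L(\kappa,M)$ with

$$|\mathsf H(Q)-\mathsf H(Q')|\le\kappa(\|Q\|+\|Q'\|)+L\|Q-Q'\|. \tag{2}$$

Rotations act continuously on $L^1$, so $\mathsf H_V(Q)$ is continuous in $V$ whenever $Q$ has densities.

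Taking $\eta(v)=|v|_1-\max_m v_m$ instead turns $\mathsf H$ into the Bayes error $P_e$. All four statements then hold by the same proofs, with $H$ replaced by $1-\max_m w_m$ and $I$ by $1-\max_m w_m-P_e$.

## 3. Theoretical Analysis

This section proves Theorem 2. The essential case is that of lines and planes in $\mathbb R^3$. We show that a typical planar projection locates the signal within a piece of its distribution that has dimension at least $7/4$. Such a piece has regular projections onto most lines, so the plane can simulate lines that it only nearly contains. Finally, this regularity persists on a set of lines so thin that most planes contain none of them.

A line is described by a unit vector $\theta$ and a plane by a unit normal $u$. Both $d\theta$ and $du$ denote the uniform probability measure. Let $\Pi_u$ be the projection onto $u^\perp$, and note that

$$\operatorname{meas}\{u:|\Pi_ux|\le r\}\le r^2/|x|^2. \tag{3}$$

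For $0<\gamma\le1/2$, the band $S_u=\{\theta:|\theta\cdot u|\le\gamma\}$ has measure $\gamma$.

Let $\mathcal F$ be the set of positive measures $\mu$ on the closed unit ball with $\mu(B(x,r))\le r^{7/4}$ for all closed balls. Each has mass at most 1. Let $\mu_\theta$ be the image of $\mu$ under $x\mapsto\theta\cdot x$. For $0<t\le1$, let $\phi_t$ be the uniform density on $[-t,t]$, and define

$$\rho_t(\mu,\theta)=\|\mu_\theta-\mu_\theta*\phi_t\|.$$

By Cauchy–Schwarz, $\rho_t(\mu,\theta)\le2\|\mu_\theta-\mu_\theta*\phi_t\|_{L^2}$. In this section $\lesssim$ hides absolute constants.

**Lemma 5.** *Let $\nu\in\mathcal F$, and let $0\le\mu^u\le\nu$ depend measurably on $u$. Then*

$$\int\|\nu_\theta-\nu_\theta*\phi_t\|_{L^2}^2\,d\theta\lesssim t^{3/4}, \tag{4}$$

$$\int\frac1\gamma\int_{S_u}\rho_t(\mu^u,\theta)\,d\theta\,du\lesssim t^{3/8}. \tag{5}$$

*Proof.* For a symmetric set $S$ of directions, Plancherel's theorem and polar coordinates give

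$$\int_S\|\mu_\theta-\mu_\theta*\phi_t\|_{L^2}^2\,d\theta\lesssim\int_{\xi/|\xi|\in S}|\hat\mu(\xi)|^2\min(1,t|\xi|)^2\,|\xi|^{-2}\,d\xi.$$

For every $R>0$, inserting a Gaussian weight shows that

$$\int_{|\xi|\le R}|\hat\nu|^2\lesssim R^3\iint e^{-R^2|x-y|^2/2}\,d\nu\,d\nu\lesssim R^{5/4}.$$

The shell $R/2<|\xi|\le R$ thus contributes $\lesssim\min(1,tR)^2R^{-3/4}$. Summing over dyadic $R$ proves (4).

For (5), write $\xi=\xi'+\xi_3u$ with $\xi'\perp u$. On the part of the shell with direction in $S_u$ we have $|\xi_3|\le\gamma R$. For each $\xi_3$,

$$\int_{|\xi'|\le R}|\widehat{\mu^u}(\xi'+\xi_3u)|^2\,d\xi'\lesssim R^2\iint e^{-R^2|\Pi_u(x-y)|^2/2}\,d\nu\,d\nu.$$

By (3), the average of the right side over $u$ is

$$\lesssim R^2\iint\min\big(1,(R|x-y|)^{-2}\big)\,d\nu\,d\nu\lesssim R^{1/4}.$$

After integration in $\xi_3$ and division by $\gamma$, the shell again contributes $\lesssim\min(1,tR)^2R^{-3/4}$. Sum over $R$ and apply Cauchy–Schwarz. □

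**Lemma 6.** *There is a sequence of probability measures $\alpha_n$ on the sphere, converging weakly to $d\theta$, with two properties.*

*(a) The set of $u$ orthogonal to some point of $\operatorname{supp}\alpha_n$ has measure tending to zero.*

*(b) For all fixed $h\in(0,1]$ and $\gamma\in(0,1/2]$,*

$$\sup_{\mu\in\mathcal F}\ \sup_u\ \Big|\int_{S_u}\rho_h(\mu,\theta)\,(d\alpha_n-d\theta)\Big|\to0.$$

*Proof.* Draw $\theta_1,\theta_2,\dots$ independently and uniformly, and put $r=n^{-21/20}$ and $R=n^{3/2}$. Let $\alpha_n$ be the law of $g\theta_j$, where $j$ is uniform on $\{1,\dots,n\}$ and $g$ is a uniform rotation within distance $r$ of the identity. Weak convergence holds almost surely. The set in (a) has measure $\lesssim nr\to0$.

*Fine scales.* The $n$ caps supporting $\alpha_n$ are disjoint with probability $1-O(n^2r^2)\to1$. Almost surely this happens for infinitely many $n$, and we keep only those. The density of $\alpha_n$ is then $\lesssim1/(nr^2)=n^{11/10}$. By (4), uniformly in $\mu\in\mathcal F$,

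$$\int\rho_{1/R}(\mu,\theta)^2\,d\alpha_n\lesssim n^{11/10-9/8}\to0. \tag{6}$$

*Intermediate scales.* Fix a rational $t\in(0,1]$ and take $n$ so large that $1/R\le t$. Put $\Delta=\phi_{1/R}-\phi_t$, $k=\Delta*\Delta$, and

$$q_\mu(\theta)=\|\mu_\theta*\Delta\|_{L^2}^2=\iint k(\theta\cdot(x-y))\,d\mu\,d\mu.$$

The kernel $k$ is bounded by $O(R)$ and is $O(R^2)$-Lipschitz. With $\chi(q)=\min(1,|q|)$, we claim that almost surely

$$\sup_{\mu\in\mathcal F}\Big|\frac1n\sum_{j\le n}\chi(q_\mu(\theta_j))-\int\chi(q_\mu)\,d\theta\Big|\to0. \tag{7}$$

Let $\ell=\lceil n^{7/8}\rceil$. For $\mu\ne0$, draw $x_1,\dots,x_\ell,y_1,\dots,y_\ell$ independently from $\mu/\|\mu\|$. Then

$$\hat q(\theta)=\frac{\|\mu\|^2}{\ell^2}\sum_{a,b}k(\theta\cdot(x_a-y_b))$$

is an unbiased estimate of $q=q_\mu(\theta)$. Only terms sharing a sample are correlated, so

$$\operatorname{Var}\hat q\le\frac2\ell\int(k*\mu_\theta)^2\,d\mu_\theta+\frac1{\ell^2}\iint k^2\,d\mu\,d\mu.$$

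Cauchy–Schwarz gives $\|k*\mu_\theta\|_\infty\le\|\Delta\|_{L^2}\sqrt q\lesssim\sqrt{Rq}$. Also

$$\iint|k|\,d\mu\,d\mu\le\|\mu_\theta*(\phi_{1/R}+\phi_t)\|_{L^2}^2\lesssim q+1/t.$$

Consequently,

$$\operatorname{Var}\hat q\lesssim\Big(\frac{\sqrt{Rq}}{\ell}+\frac R{\ell^2}\Big)\Big(q+\frac1t\Big)\lesssim t^{-1}n^{-1/8}(1+q)^2.$$

Considering $q\le2$ and $q>2$ separately shows that $|\chi(\hat q)-\chi(q)|\le3|\hat q-q|/(1+q)$. Hence $\chi(q_\mu)=\mathbb E\chi(\hat q)+o(1)$, uniformly in $\mu$ and $\theta$.

It therefore suffices to prove (7) for the family of all functions $\chi(\hat q)$. Each is specified by $2\ell$ points and a mass. Rounding these to a grid of mesh $n^{-4}$ changes the function by $O(1/n)$ and leaves $\exp(O(\ell\log n))$ possibilities. For each possibility, Hoeffding's inequality bounds the probability of a deviation above $n^{-1/20}$ by $2\exp(-2n^{9/10})$. The union bound and the Borel–Cantelli lemma prove (7).

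Now $\rho_t\le\rho_{1/R}+2\chi(q_\mu)^{1/2}$, and $\int q_\mu\,d\theta\lesssim t^{3/4}$ by (4). Since $\mathcal F$ is rotation invariant, (7) also holds with the empirical average replaced by the integral against $\alpha_n$. Together with (6), this gives

$$\limsup_n\ \sup_{\mu\in\mathcal F}\int\rho_t(\mu,\theta)\,d\alpha_n\lesssim t^{3/8}. \tag{8}$$

Fix a realization for which the preceding almost sure statements hold for every rational $t$.

*Coarse scales.* The function $\rho_h(\mu,\theta)$ differs by at most $2\rho_t(\mu,\theta)$ from $\|(\mu_\theta-\mu_\theta*\phi_h)*\phi_t\|$. The latter is bounded by 2 and is $(2/t)$-Lipschitz in $\theta$. Weak convergence is uniform over such functions, by the Arzelà–Ascoli theorem. It remains uniform after restriction to the bands $S_u$, whose indicators can be enclosed between uniformly Lipschitz functions with arbitrarily close integrals. By (4) and (8), the upper limit in (b) is $\lesssim t^{3/8}$. Let $t\to0$. □

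The next lemma relates an arbitrary signal distribution to $\mathcal F$.

**Lemma 7.** *Let $\nu$ be a probability measure with a bounded, compactly supported density. There are balls $B_i=B(z_i,r_i)$ covering $\nu$-almost every point, and positive numbers $a_i$ summing to 1, such that the restriction $\nu^{(i)}$ of $\nu$ to the complement of $B_1\cup\dots\cup B_{i-1}$ satisfies*

$$\nu^{(i)}(B(x,r))\le a_i(r/r_i)^{7/4}\quad\text{for all }x,r. \tag{9}$$

*Proof.* As long as $\nu^{(i)}\ne0$, choose $B_i$ to maximize $\nu^{(i)}(B(x,r))/r^{7/4}$, and put $a_i=\nu^{(i)}(B_i)$. The maximum exists because the ratio is continuous and tends to zero as $r\to0$, $r\to\infty$ or $|x|\to\infty$. This gives (9) and $\sum a_i\le1$.

If positive mass were never covered, the maxima $a_i/r_i^{7/4}$ would be bounded below. Bounded density gives $a_i=O(r_i^3)$. Thus the radii, and then the infinitely many $a_i$, would be bounded below, a contradiction. □

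*Proof of Theorem 2.* First let $(d,d',p)=(1,2,3)$, and write $X$ for $\widetilde X$. The measures $\alpha,\beta$ will not depend on the signal, so we may assume that its law $\nu$ has a bounded, compactly supported density. Indeed, adding Gaussian noise of vanishing variance preserves each $I(V)$ in the limit, by data processing and lower semicontinuity. Truncation is then justified by (2), and (1) passes to bounded pointwise limits.

Take the balls of Lemma 7 and a number $K\ge1$. Given $u$, define

$$J=\min\{i:|\Pi_u(X-z_i)|\le r_i\}.$$

This index is almost surely finite and is a function of $\Pi_uX$. On the event $J=i$, the signal lies outside $B_1,\dots,B_{i-1}$. Hence $b(u)=\Pr(|X-z_J|>Kr_J)$ satisfies, by (3) and (9),

$$\int b(u)\,du\le\sum_i\int_{|x-z_i|>Kr_i}\frac{r_i^2}{|x-z_i|^2}\,d\nu^{(i)}(x)\lesssim K^{-1/4}. \tag{10}$$

Let $\mu^u_{im}$ be the unnormalized law of $(X-z_i)/(Kr_i)$ on the event

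$$\{C=m,\ J=i,\ |X-z_i|\le Kr_i\}.$$

By (9), $\mu^u_{im}\le K^{7/4}a_i\nu_i$ for some $\nu_i\in\mathcal F$ that does not depend on $u$.

For $\theta\in S_u$, we simulate $\theta\cdot X$ from $\Pi_uX$ by

$$T=\theta\cdot z_J+\theta\cdot\Pi_u(X-z_J)+hKr_J\zeta,$$

where $\zeta$ is independent and uniform on $[-1,1]$. Let $\tau(\theta,u)$ be the distance between the laws of $(C,\theta\cdot X)$ and $(C,T)$. On the unit ball, $|\theta\cdot x-\theta\cdot\Pi_ux|\le\gamma$. Translating $\phi_h$ by at most $\gamma$ changes it by at most $\gamma/h$ in $L^1$. Comparing the two laws piece by piece gives

$$\tau(\theta,u)\le2b(u)+\frac\gamma h+\sum_{i,m}\rho_h(\mu^u_{im},\theta).$$

Integrate this against the probability measure

$$\pi_n(d\theta,du)=\gamma^{-1}\mathbf 1\{\theta\in S_u\}\,\alpha_n(d\theta)\,du.$$

Its first marginal is $\alpha_n$. Its second marginal has density $\alpha_n(S_u)/\gamma$, which tends to 1 in $L^1$. By (10), (5) and Lemma 6(b),

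$$\int\tau\,d\pi_n\lesssim K^{-1/4}+\frac\gamma h+MK^{7/4}\big(h^{3/8}+o(1)\big), \tag{11}$$

where the term $o(1)$, as $n\to\infty$, depends only on $h$ and $\gamma$.

Data processing and (2) give

$$I(\mathbb R\theta)\le I(u^\perp)+2\kappa+L\,\tau(\theta,u).$$

Choose in turn $\kappa$ small, $K$ large, $h$ small and $\gamma$ small. By (11), for all large $n$ and all signal distributions,

$$\int I(\mathbb R\theta)\,d\alpha_n\le\int I(u^\perp)\,du+\delta/2.$$

By Lemma 6(a), for large $n$ there is a compact set of normals, of measure at least $1-\delta/(2\log M)$, none of which is orthogonal to a point of $\operatorname{supp}\alpha_n$. Let $\beta$ be uniform on this set and take $\alpha=\alpha_n$. Since $0\le I\le\log M$, this proves the three-dimensional case.

In general, choose mutually orthogonal subspaces $E,W,E'$ of dimensions $d-1$, $3$ and $d'-d-1$. This is possible because $d'+1\le p$. Send a line $U\subset W$ to $E\oplus U$, and a plane $V\subset W$ to $E\oplus V\oplus E'$. No containments are created.

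Apply the three-dimensional inequality to the conditional law of $(C,P_WX)$ given $P_EX$, average, and add $I(E)$ to both sides. By the chain rule,

$$\int I(E\oplus U)\,d\alpha\le\int I(E\oplus V)\,d\beta+\delta.$$

Adjoining $E'$ can only increase the right side. □

## 4. Mixture of GMMs Signal Model

We now construct the models of Theorem 1 and Proposition 4. For approximation it is enough to find models $Q$ with densities. Finite GMMs are dense among these, and a dilation makes all covariances exceed $\sigma^2\mathrm{Id}$ without changing $\mathsf H_V$. Subtracting $\sigma^2\mathrm{Id}$ from each covariance then gives the signal model.

The first lemma allows landscapes to be averaged.

**Lemma 8.** *For models $Q,Q'$ and $\delta>0$, there is a finitely supported probability measure $\lambda$ such that, for every subspace $V\ne0$,*

$$|\mathsf H_V(Q+Q'*\lambda)-\mathsf H_V(Q)-\mathsf H_V(Q')|<\delta.$$

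*Proof.* By (2), we may assume that both models are supported in $B(0,r)$. Put $z_0=0$ and choose generic points $z_1,\dots,z_n$. For every forest with $p$ edges on $\{0,\dots,n\}$, the differences $z_i-z_j$ along its edges then span $\mathbb R^p$. After dilating the points, no unit vector $\theta$ satisfies $|\theta\cdot(z_i-z_j)|\le2r$ on all edges of such a forest.

Given $V$, choose a unit vector $\theta\in V$. The graph of pairs satisfying this inequality has fewer than $2p$ non-isolated vertices. Let $\lambda$ be uniform on $z_1,\dots,z_n$. After deleting fewer than $2p$ translates of $Q'/n$, the remaining translates and $Q$ have disjoint projections onto $V$. For large $n$, additivity and (2) give the result. □

For example, combine in this way a Gaussian shared by all classes, with masses $w/2$, and $M$ single-class Gaussians with masses $w_m/2$. The landscape is uniformly close to $H/2$ on all nonzero subspaces, as used in Corollary 3.

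*Proof of Proposition 4.* By Lemma 8 and decomposition into level sets, it suffices to treat a monotone $F$ with values in $\{0,H\}$. In each member $V_j$ with $F(V_j)=H$, choose a vector $\xi_j$ lying in no member where $F=0$. This is possible because $V_j$ is not a finite union of proper subspaces.

Start with one density for all classes. For each $j$ in turn, multiply the density of class $m$ by

$$M\cdot\mathbf 1\{\lfloor\lambda_j\,\xi_j\cdot x\rfloor\equiv m \pmod M\}.$$

The label can then be read from $V_j$. As $\lambda_j\to\infty$, the class masses and the projections onto each $V\not\ni\xi_j$ change by $o(1)$, by the Riemann–Lebesgue lemma on the fibers and dominated convergence. Renormalize and apply (2). □

To control a continuum of projections we use a staircase function. For $K>0$ and $n\ge1$, define

$$\psi(s)=\frac Kn\sum_{k=1}^n2^{-k}\lfloor2^ks\rfloor,\qquad 0\le s<1.$$

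Let $\Gamma\subset[0,1]\times[0,K]$ be the closure of its graph, and put $\Gamma_t=\{ts+v:(s,v)\in\Gamma\}$.

**Lemma 9.** *Let $S$ be uniform on $[0,1)$. For $t>0$, the set $\Gamma_t$ has length $t$, and $tS+\psi(S)$ has density at most $1/t$. For $-K\le t\le0$, the set $\Gamma_t$ has length at most $2K/n$.*

*Proof.* For $t>0$, the function $ts+\psi(s)$ is strictly increasing and piecewise affine with slope $t$.

For $-K\le t\le0$, choose $j\in\{0,\dots,n\}$ with $|t+(n-j)K/n|\le K/n$. On a dyadic interval of length $2^{-j}$,

$$ts+\psi(s)=\text{constant}+\Big(t+\frac{(n-j)K}{n}\Big)s-\frac Kn\sum_{k=j+1}^n\big(s-2^{-k}\lfloor2^ks\rfloor\big).$$

This oscillates by at most $2^{1-j}K/n$, and there are $2^j$ such intervals. □

Almost every $V\in G_d$ is the row space of a unique matrix $\Phi_A=[\mathrm{Id}_d,\ A]$. A *slab* is a set of the form $\{A:c_0<a^\top Ab<c_1\}$, with $a,b\ne0$.

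**Lemma 10.** *Every measurable subset of $G_d$ can be approximated in measure by finite unions of slabs.*

*Proof.* It suffices to work with Lebesgue measure on a large cube $\Omega$ of matrices.

*Cutting a slab.* Let $f(A)=a^\top Ab$ and let $D$ be a bounded open interval. Let $g$ be affine, with linear part of the form $a'^\top Ab$ or $a^\top Ab'$. We approximate $\{f\in D,\ g>0\}$ by slabs defined by the functions $f-\gamma sg$, where $s\in[0,1]$ and $\gamma>0$ is as small as desired.

Take $K>\max_\Omega|g|$, and put

$$T_c=\bigcup_{(s,v)\in\Gamma}\{A\in\Omega:f(A)-\gamma sg(A)=c+\gamma v\}.$$

By compactness, $T_c$ is approximated from outside by finite unions of the required slabs. Moreover, $A\in T_c$ exactly when $c\in f(A)-\gamma\Gamma_{g(A)}$.

Draw $c$ uniformly from $D$, and suppose $f(A)$ is more than $2K\gamma$ from the endpoints of $D$. By Lemma 9, the probability that $A\in T_c$ is

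- zero, if $f(A)\notin D$;
- $\gamma g(A)/|D|$, if $f(A)\in D$ and $g(A)>0$;
- at most $2K\gamma/(n|D|)$, if $g(A)\le0$.

Take the union of $N$ independent copies of $T_c$. Choosing in turn $\gamma$ small, $N$ large and $n$ large makes its expected symmetric difference with $\{f\in D,\ g>0\}$ arbitrarily small.

*Intersecting with a coordinate half-space.* Consider

$$\{c_0<a^\top Ab<c_1\}\cap\{\pm(A_{ij}-c)>0\}.$$

Start from a slab defined by $e_i^\top Ab$ that contains $\Omega$. Cut it by $g=a^\top Ab-c_0$, and cut each resulting slab by $g=c_1-a^\top Ab$. The given slab is now approximated by slabs with linear parts $\tilde a^\top Ab$, where every $\tilde a$ is arbitrarily close to $e_i$.

Cut each of these by $g=\pm(\tilde a^\top Ae_j-c)$. Outside an arbitrarily thin strip around $\{A_{ij}=c\}$, all these cuts agree with the desired half-space.

The approximable sets are therefore closed under intersection with coordinate half-spaces. They include all boxes, their finite unions, and hence all measurable sets. □

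In the next lemma and the proof that follows it, *density* means a bounded, compactly supported probability density on $\mathbb R^p$.

**Lemma 11.** *Let $\mathcal A\subset G_d$ be measurable. For every density $f$ and $0<\delta<1$, there is a density $f'$, supported within distance $\delta$ of $\operatorname{supp}f$, such that*

$$\int_{\mathcal A^c}\|P_Vf'-P_Vf\|\,dV+\int_{\mathcal A}\operatorname{vol}_d(P_V\operatorname{supp}f')\,dV<\delta. \tag{12}$$

*Proof.* The integrands are bounded in terms of $\operatorname{supp}f$. The sets $\mathcal A$ for which the lemma holds are thus closed under limits in measure.

They are also closed under finite unions. Apply the lemma for $\mathcal A_1$, and then apply it to the result for $\mathcal A_2$ with a much smaller tolerance. The first volume bound survives, since the volumes of shrinking neighborhoods of a compact set converge to its volume.

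By Lemma 10, we may now take $\mathcal A=\{c_0<a^\top Ab<c_1\}$ with $|a|=1$. For $j=0,1$, put

$$v_j=(-c_ja,\ b)\in\mathbb R^p,\qquad t_j=a^\top\Phi_Av_j=a^\top Ab-c_j.$$

Then $\mathcal A=\{t_0t_1<0\}$. Choose $K$ so that the part of $\mathcal A$ with $t_0/t_1<-K$ has sufficiently small measure.

Let $W$ be uniform on a fixed unit cube in $a^\perp\subset\mathbb R^d$, with $W=0$ if $d=1$. Let $S$ be independent and uniform on $[0,1)$, and define

$$Z=(W,0)+Sv_0+\psi(S)v_1.$$

This vector is bounded uniformly in $n$. We have $a^\top\Phi_AZ=t_0S+t_1\psi(S)$, and given $S$, the component of $\Phi_AZ$ in $a^\perp$ is a translate of $W$. Lemma 9 gives two conclusions.

- If $t_0t_1>0$, the density of $\Phi_AZ$ is at most $1/|t_0|$, for every $n$.
- If $-K\le t_0/t_1<0$, its support has volume $O_{A,K}(1/n)$.

Draw $x_1,\dots,x_N$ independently from $f$, and let $\mu$ be the average of the laws of $x_i+rZ$. For small $r$, the mean $\mathbb E\mu=f*\operatorname{law}(rZ)$ is close to $f$ in $L^1$, and $\mu$ is supported near $\operatorname{supp}f$, uniformly in $n$. If $t_0t_1>0$, then

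$$\mathbb E\|\Phi_A\mu-\mathbb E\Phi_A\mu\|_{L^2}^2\le\frac{1}{Nr^d|t_0|}.$$

The supports are bounded, so the expected $L^1$ distance tends to zero as $N\to\infty$, uniformly in $n$. If $-K\le t_0/t_1<0$, the projected support has volume $O_{A,K}(N/n)$.

The maps $\Phi_A$ and $P_V$ differ by an invertible linear map depending only on $A$. Choose in turn $r$ small, $N$ large and $n$ large. By dominated convergence, some realization of $\mu$ satisfies (12) with $\delta/2$ in place of $\delta$. Convolving it with the uniform density on a sufficiently small ball gives $f'$. □

*Proof of Theorem 1.* Let $\mathcal K$ be the uniform closure on $G_d$ of the functions $\mathsf H_V(Q)$, over absolutely continuous models with class masses $w$. It consists of continuous functions, is rotation invariant, and is convex by Lemma 8. Put $B=H-F$.

(a) We must show that $B\in\mathcal K$. Fix a measurable $\mathcal A$ and a density $f_1$. Obtain $f_2,\dots,f_M$ successively by Lemma 11, with rapidly decreasing tolerances.

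On average over $\mathcal A^c$, all their projections are nearly equal. On average over $\mathcal A$, they are nearly mutually singular. Indeed, for $m<m'$ the projected densities of $f_m$ have a uniform bound, which is fixed before the projected support of $f_{m'}$ is made small. By (2), the model $(w_mf_m)_m$ has $\mathsf H_V$ close to $H\mathbf 1_{\mathcal A^c}$ in $L^1(G_d)$.

By convexity and decomposition into level sets, there are $B_k\in\mathcal K$ with $B_k\to B$ in $L^1$. Let a bar denote averaging over a neighborhood $O$ of the identity in the rotation group, of Haar measure $|O|$. Then $\bar B_k\in\mathcal K$, and

$$\|\bar B_k-\bar B\|_\infty\le\|B_k-B\|_{L^1}/|O|\to0.$$

So $\bar B\in\mathcal K$. As $O$ shrinks, $\bar B\to B$ uniformly, which proves (a).

(b) Choose $c>0$ with $c\le B\le H-c$. Starting from $Q^0=0$, we construct increasing models $Q^n$ with class masses $(1-2^{-n})w$ such that

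$$e_n(V):=(1-2^{-n})B(V)-\mathsf H_V(Q^n)\quad\text{satisfies}\quad\|e_n\|_\infty\le c\,2^{-n-1}.$$

Given $Q^n$, the function $B+2^{n+1}e_n$ is continuous and takes values in $[0,H]$. By (a), it is approximated by $\mathsf H_V(Q')$, where $Q'$ has class masses $w$ and consists of finite GMMs with covariances exceeding $\sigma^2\mathrm{Id}$. Using Lemma 8, set

$$Q^{n+1}=Q^n+2^{-n-1}Q'*\lambda.$$

The new error $e_{n+1}$ comes only from these two approximations, so it can be made at most $c\,2^{-n-2}$.

The models converge in total variation to a countable Gaussian mixture model $Q$ with class masses $w$. By (2), $\mathsf H_V(Q)=B(V)$ for every $V$. Subtracting $\sigma^2\mathrm{Id}$ from each covariance gives a signal model with landscape $F$. □

## 5. Related Methods

Linear Discriminant Analysis and Information Discriminant Analysis (Nenadic, 2007) use only class means and covariances, so their objectives lie in finite-dimensional families. Theorem 1 shows how much larger the family becomes for the Shannon objective of Chen et al. (2012). Even with two classes and finite GMMs, it can have any number of peaks, at approximately prescribed locations and heights.

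The closest realization theorems are those of Cover & Van Campenhout (1977) and Farràs et al. (2014), which concern subsets of finitely many variables. Proposition 4 is their straightforward counterpart for subspaces. Theorems 1 and 2 determine when the principle extends to all subspaces of the dimensions under consideration.

Davies (1952) and Falconer (1986) constructed sets with prescribed projections, and Chang et al. (2026) treat nonlinear projections. These theorems prescribe shadows in almost every direction, whereas MI depends on the projected densities and is prescribed here in every direction. Lemma 10 is a variant of the Davies–Falconer covering theorem, and Lemma 11 adapts their Venetian blind method to densities. The staircase of Lemma 9 is a standard form of the Besicovitch construction (Sawyer, 1987; Keich, 1999).

Estimate (4) is the classical Fourier estimate for projections (Kaufman, 1968; Falconer, 1982). Small sets of directions that suffice for projection theorems in the plane are studied by Fiedler & Stull (2024). The proof of Lemma 6 combines the collision estimator from distribution testing (Goldreich & Ron, 2000; Batu et al., 2000) with Maurey's empirical method (Pisier, 1981). It works because about $\sqrt R$ samples suffice to test regularity at resolution $1/R$.

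## 6. Conclusion

For a fixed number of measurements, every continuous function strictly between $0$ and $H(C)$ is an MI objective. For two different numbers of measurements, there are constraints beyond monotonicity, and the worst-case error in approximating a continuous monotone function is exactly $H(C)/2$. We have not bounded the number of Gaussian components needed for a given accuracy, and we do not have a complete list of the constraints between dimensions.
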